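\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ar}{\mathsf{G}}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\Ord}{Ord}
\DeclareMathOperator{\Real}{Re}

\numberwithin{equation}{section}
\begin{document}

\title[Sets of bounded Sidon deficit]
{Sets of bounded Sidon deficit:\\ a R\'enyi hierarchy beyond $\Lambda(4)$}
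\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Sidon deficit of order $\alpha$ is the R\'enyi entropy lost when an unordered
pair of independent copies of a random variable is replaced by its sum. It
vanishes on the same supports at every order. We ask on which sets of integers it
is \emph{bounded} over all finitely supported laws. The orders $\alpha>2$ give the
$B_2[g]$ sets, the order $2$ gives the $\Lambda(4)$ sets, and the orders
$0<\alpha<1$ give a single class. Between $1$ and $2$ the hierarchy is strict: for
each $\sigma\in[1,2]$, the orders at which a set has bounded deficit can form
either $(0,\sigma)$ or $(0,\sigma]$. The class of order $\alpha$ is closed under
finite unions exactly when $\alpha<1$ or $\alpha=2$. At the Shannon order we find
arbitrarily large finite sets $A$ with additive energy at least $|A|^{2.11}$ on
which $H(X+Y)\ge H(X)+H(Y)-K$ for all independent $X,Y$, with $K$ absolute. The
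main tool is a selection theorem of Bourgain--Talagrand type for orders below $2$.
With it we determine, at every order $\alpha\ne2$, the threshold rate for a random
binary code to have bounded deficit.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Draw two independent samples from a law on $\{\pm1,\pm5,\pm25,\dots\}$ and reveal
their sum. A nonzero sum identifies the samples up to order, while the sum $0$ has
infinitely many explanations. Even so, no law makes the sum hide more than a
bounded amount of information, because a law that makes $0$ very ambiguous also
makes it rare. Which sets protect the observer in this way against every input
law?

Let $X$ be finitely supported in an abelian group, let $X'$ be an independent
copy, and let $H_\alpha$ denote R\'enyi entropy of order $\alpha>0$, with $H_1=H$.
Logarithms are natural unless a base is shown. Woo \cite{Woo} studied the deficit
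\[
  \Delta_\alpha(X)=H_\alpha(\{X,X'\})-H_\alpha(X+X'),
\]
whose Shannon case comes from the doubling inequality of Li, Gavalakis and
Kontoyiannis \cite{LGK}. At every order it is zero exactly when the support is a
\emph{Sidon set}, meaning that each sum has one unordered representation
\cite[Proposition~2.3]{Woo}. We replace vanishing by boundedness. Put
\[
  \Delta_\alpha(A)=\sup_{X\text{ on }A}\Delta_\alpha(X),\qquad
  \Tc_\alpha=\{A\subset\Z:\Delta_\alpha(A)<\infty\},
\]
the supremum being over finitely supported laws, with no entropy constraint.

The class $\Tc_1$ contains Rudin's $\Lambda(4)$ sets \cite{Rudin}, that is, the
sets $A$ for which $\|f*f\|_2\le C\|f\|_2^2$ for all finitely supported $f$ on
$A$. A finite subset $B$ of such a set has additive energy $O(|B|^2)$, where the
energy is the number of solutions of $a+b=c+d$ in $B$. One might expect a converse,
since a set with much excess energy should carry some law that exploits it. This
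is false, by a power of the size of the set.

\begin{theorem}[Bounded equivocation with large energy]\label{thm:shannon}
There are an absolute constant $K$ and arbitrarily large finite sets $A\subset\Z$
with additive energy at least $|A|^{2.11}$ such that
\[
  H(X+Y)\ \ge\ H(X)+H(Y)-K
\]
for all independent $X,Y$ with values in $A$. In particular
$|B+B'|\ge e^{-K}|B||B'|$ for all $B,B'\subset A$.
\end{theorem}

\subsection{Which orders give different classes?}

Let $\Ord(A)=\{\alpha>0:A\in\Tc_\alpha\}$. A \emph{$B_2[g]$ set} is a set in which
every sum has at most $g$ unordered representations.

\begin{theorem}[Classification of orders]\label{thm:class}
\leavevmode
\begin{enumerate}
\item As $A$ runs over the subsets of $\Z$, the sets $\Ord(A)$ that occur are
exactly
\[
  \emptyset,\qquad (0,\infty),\qquad\text{and}\qquad
  (0,\sigma),\ \ (0,\sigma]\quad\text{with }1\le\sigma\le2 .
\]
\item $\Tc_2$ is the class of $\Lambda(4)$ sets. For $\alpha>2$, $\Tc_\alpha$ is
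the class of sets that are $B_2[g]$ for some $g$.
\item $\Tc_\alpha$ is closed under finite unions if and only if $\alpha<1$ or
$\alpha=2$.
\end{enumerate}
\end{theorem}

Thus two distinct orders define the same class exactly when both are below $1$ or
both are above $2$. Part 2, the restrictions in part 1 and the positive half of
part 3 are elementary. The work lies in constructing the examples.

\subsection{The threshold for a random binary code}

Fix $0<R<1$, and let $A_k\subset\{0,1\}^k\subset\Z^k$ contain each point
independently with probability $2^{-(1-R)k}$, so that $A_k$ is a random code of
rate $R$. Reading vectors as expansions in base $3$ moves $A_k$ into $\Z$ without
changing any deficit. Define
\begin{equation}\label{eq:R}
  R_\alpha=\begin{cases}
   3/4, & 0<\alpha\le1,\\[1mm]
   \dfrac{2\alpha-\log_2(2+2^\alpha)}{2(\alpha-1)}, & 1<\alpha\le2,\\[3mm]
   1/2, & \alpha>2 .
  \end{cases}
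\end{equation}

\begin{theorem}[Threshold rates]\label{thm:codes}
Fix $\alpha>0$ and $0<R<1$. The following hold with probability tending to $1$ as
$k\to\infty$.
\begin{enumerate}
\item If $R<R_\alpha$ and $\alpha\ne2$, then $\Delta_\alpha(A_k)=O_{\alpha,R}(1)$.
For $1\le\alpha<2$ the bound is an absolute constant.
\item If $R>R_\alpha$, then $\Delta_\alpha(A_k)\ge ck$ for some
$c=c(\alpha,R)>0$.
\end{enumerate}
\end{theorem}

For $1\le\alpha\le2$, the number $2R_\alpha$ is the R\'enyi entropy in bits of
$(\frac14,\frac12,\frac14)$. Hence $R_\alpha$ decreases strictly and continuously
from $R_1=\frac34$ to $R_2=0.7075\ldots$, and then jumps to $\frac12$. The rate
$\frac34$ is the capacity per sender of the binary adder channel. Below it, a
random code has bounded equivocation for all message laws simultaneously,
including laws chosen after the code has been drawn. We do not treat $\alpha=2$ in
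part 1. That case is a $\Lambda(4)$ selection problem of the kind studied in
\cite{Bourgain,Talagrand}, and the other theorems do not need it.

\subsection{Methods and relation to prior work}

Woo \cite{Woo} determines when a small deficit and an entropy bound force a law to
lie mostly on a Sidon set; see \cite{Goh,LGK} for earlier entropic results on
Sidon sets. Those results concern one law at a time. The closest work on the
hereditary problem that we know is by Lewko and Lewko \cite{LL}. They study sets
all of whose finite subsets $B$ satisfy $|B+B|\ge\delta|B|^2$, note that
$\Lambda(4)$ sets have this property, and construct $\Lambda(4)$ sets without large
$B_2[g]$ subsets. Theorem~\ref{thm:shannon} shows that sets with their property
can in turn be polynomially far from $\Lambda(4)$. For the uniform law alone, the
coexistence of distinct sums and large energy is known: Ruzsa \cite{Ruzsa}
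constructed sets with almost all sums distinct and at most $|A|^{2-c}$
differences.

Our model for a strict hierarchy is Bourgain's theorem \cite{Bourgain} that for
each $p>2$ some $\Lambda(p)$ set is not $\Lambda(q)$ for any $q>p$, together with
Talagrand's extension of it to $2$-smooth norms \cite{Talagrand}. The idea of
selecting a random subset is taken from them. For $\alpha\ne2$ there is no Parseval
identity that turns $\|f*f\|_\alpha$ into an $L^p$ norm of the Fourier transform,
and we prove our selection theorem (Theorem~\ref{thm:select}) directly, in two
stages.

The first stage transfers an expansion inequality from an ambient set to its
random subset, in the spirit of \cite{CG}, and loses powers of a logarithm. It uses
Maurey's method of sampling characters; see \cite{Pisier,CLS}. The second stage
removes the loss. Most of the excess energy must come from points that can be
predicted from a small sample of heavier points, and a random set has few
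predictable points. The counting here follows the fingerprint idea of Kleitman and
Winston \cite{KW}, which was applied to Sidon sets in \cite{KLRS}. For the cube,
the ambient inequality is the sharp Young inequality of Beltran, Ivanisvili,
Madrid and Patil \cite{BIMP} and of Crmari\'c, Kova\v c and Shiraki \cite{CKS}. The
failure of unions comes from a pair of six-point subsets of $\F_{16}$.

Section~\ref{sec:prelim} contains the elementary facts.
Sections~\ref{sec:select} and~\ref{sec:logs} prove the selection theorem, and
Section~\ref{sec:cube} applies it to the cube. Section~\ref{sec:class} treats
unions and completes the classification. Section~\ref{sec:open} poses some
questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions}
All random variables and functions are finitely supported. For $\alpha>1$ we write
$\lambda=\alpha-1$ and $\alpha'=\alpha/(\alpha-1)$, and put
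\begin{align*}
  \Ar_\alpha(X\mid Z)
  &=\frac1\lambda\log\sum_z\Bigl(\sum_x\PR(X=x,Z=z)^{1/\alpha}\Bigr)^{\alpha}\\
  &=\frac1\lambda\log\sum_z\PR(Z=z)\,e^{\lambda H_{1/\alpha}(X\mid Z=z)} .
\end{align*}
Put also $\Ar_1(X\mid Z)=H(X\mid Z)$. This is Arimoto's conditional entropy
\cite{Arimoto} of order $1/\alpha$. By the first formula it is additive over
independent pairs, and it does not decrease when $Z$ is replaced by a function of
$Z$. By the second it is nonnegative, continuous and nondecreasing in
$\alpha\ge1$, and it is at most $\log r$ if each value of $Z$ allows at most $r$
values of $X$.

For subsets $A,B$ of an abelian group and $\alpha\ge1$ let
\[
  \kappa_\alpha(A,B)=\sup\Ar_\alpha(X\mid X+Y),\qquad
  \kappa_\alpha(A)=\kappa_\alpha(A,A),
\]
where $X$ and $Y$ are independent with values in $A$ and $B$; an empty supremum is
$0$. Thus $\kappa_1(A,B)$ is the supremum of $H(X)+H(Y)-H(X+Y)$. For $\alpha>1$,
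writing the two laws as $f^\alpha$ and $g^\alpha$ shows that $\kappa_\alpha(A,B)$
is the least number for which
\begin{equation}\label{eq:young}
  \|f*g\|_\alpha\le e^{\kappa_\alpha(A,B)/\alpha'}\|f\|_\alpha\|g\|_\alpha
  \qquad(f\ge0\text{ on }A,\ g\ge0\text{ on }B).
\end{equation}
The quantity $\kappa_\alpha$ is nondecreasing in $\alpha$. For finite sets, Dini's
theorem on the compact space of pairs of laws gives
\begin{equation}\label{eq:dini}
  \kappa_\alpha(A,B)\downarrow\kappa_1(A,B)\qquad(\alpha\downarrow1).
\end{equation}
We shall twice use H\"older's inequality in the form
\begin{equation}\label{eq:holder}
  \Bigl(\sum_ix_i\Bigr)^{\alpha}\le\Bigl(\sum_ix_i^\alpha\Bigr)^{1-\lambda}
  \Bigl(\sum_ix_i^{\alpha/2}\Bigr)^{2\lambda}
  \qquad(x_i\ge0,\ 1<\alpha<2).
\end{equation}

\subsection{Basic properties}
Put $\Delta^\circ_\alpha(X)=2H_\alpha(X)-H_\alpha(X+X')$. Forgetting the order of
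a pair merges at most two outcomes, so
\begin{equation}\label{eq:ordered}
  \Delta^\circ_\alpha(X)-\log2\le\Delta_\alpha(X)\le\Delta^\circ_\alpha(X).
\end{equation}

\begin{proposition}\label{prop:basic}
Let $A$ be a subset of an abelian group.
\begin{enumerate}
\item For $\alpha\ge1$ we have $\Delta_\alpha(A)\le\kappa_\alpha(A)$, and if one of
these is finite then so is the other.
\item $\Tc_2$ is the class of $\Lambda(4)$ sets, and it is closed under finite
unions.
\item For $\alpha>2$, $\Tc_\alpha$ is the class of sets that are $B_2[g]$ for some
$g$.
\item For $0<\alpha<1$, $\Tc_\alpha$ does not depend on $\alpha$ and is closed under
finite unions. Moreover $\Delta_\alpha(A)\le\kappa_1(A)/(1-\alpha)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $p$ be the law of $X$.

(1) For $\alpha>1$ we have
$\Delta^\circ_\alpha(X)=\alpha'\log(\|p*p\|_\alpha/\|p\|_\alpha^2)$. The inequality
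follows from \eqref{eq:young}. For the converse, normalize $f,g\ge0$ in
$\ell^\alpha$ and use $f*g\le(f+g)*(f+g)$. For $\alpha=1$ we have
$\Delta^\circ_1(X)=H(X\mid X+X')$. Conversely, let $Z$ equal $X$ or $Y$ according
to a fair coin. Conditioning on the coins of $Z$ and $Z'$ gives
$\Delta_1^\circ(Z)\ge\frac12H(X\mid X+Y)$.

(2) The first assertion is the formula in (1) at $\alpha=2$. The second follows
from $\|f*f\|_2=\|\hat f\|_4^2$ and the triangle inequality.

(3) A $B_2[g]$ set has $\kappa_\alpha\le\log(2g)$. If $A$ is not $B_2[g]$ for any
$g$, it has arbitrarily large finite subsets $B$ with $B=z-B$ for some $z$. For $X$
uniform on such a set, the sum $z$ alone gives
\begin{equation}\label{eq:symm}
  \Delta^\circ_\alpha(X)\ge\frac{\alpha-2}{\alpha-1}\log|B| .
\end{equation}

(4) Let $\mu$ be the law proportional to $p^\alpha$, and put
$\dec(\mu)=\sum_z\max_{a+b=z}\mu_a\mu_b$. Then
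\[
  \dec(\mu)\ \le\ e^{-(1-\alpha)\Delta^\circ_\alpha(X)}
  =\sum_z\Bigl(\sum_{a+b=z}(\mu_a\mu_b)^{1/\alpha}\Bigr)^{\alpha}
  \ \le\ \dec(\mu)^{1-\alpha}.
\]
For the last step, bound the term at $z$ by
$(\max_{a+b=z}\mu_a\mu_b)^{1-\alpha}(\mu*\mu)(z)^\alpha$ and apply H\"older's
inequality. So $A\in\Tc_\alpha$ if and only if $\dec$ is bounded away from $0$ on
the laws on $A$, and this condition does not involve $\alpha$. It passes to a union
of two sets, because one of them has mass at least $\frac12$, and $\dec(\mu)$ is at
least a quarter of its value at the conditional law. Finally, Jensen's inequality
gives $\dec(\mu)\ge e^{-\kappa_1(A)}$.
\end{proof}

\begin{lemma}[fibres, partitions and gluing]\label{lem:ops}
Let $\alpha\ge1$.
\begin{enumerate}
\item Let $\pi$ be a homomorphism and let $F,Q$ be finite sets in its domain. If
each fibre of $\pi|_F$ lies in a translate of $Q$, then
$\kappa_\alpha(F)\le\kappa_\alpha(\pi F)+\kappa_\alpha(Q)$. In particular
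$\kappa_\alpha(F^k)\le k\kappa_\alpha(F)$.
\item If finite sets $F$ and $F'$ are each partitioned into $J$ parts $F_i$ and
$F'_j$, then $\kappa_\alpha(F,F')\le2\log J+\max_{i,j}\kappa_\alpha(F_i,F'_j)$.
\item Given finite sets $F_j\subset\Z^{d_j}$ for $j\ge1$, there are injections
$\iota_j:F_j\to\Z$, independent of $\alpha$, such that for all $B_j\subset F_j$
\[
  \sup_j\kappa_\alpha(B_j)\le\kappa_\alpha\Bigl(\bigcup_j\iota_jB_j\Bigr)
  \le\max\Bigl\{\log2,\ \sup_j\kappa_\alpha(B_j)\Bigr\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:dini}, applied in (3) to finite subunions, we may assume $\alpha>1$.

(1) Let $f_a,g_b$ be the restrictions of $f,g$ to the fibres over $a,b$. On the
fibre over $z$, the norm of $f*g$ is at most
$e^{\kappa_\alpha(Q)/\alpha'}\sum_{a+b=z}\|f_a\|_\alpha\|g_b\|_\alpha$. Now apply
\eqref{eq:young} on $\pi F$.

(2) Use the triangle inequality and
$\sum_i\|f1_{F_i}\|_\alpha\le J^{1/\alpha'}\|f\|_\alpha$.

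(3) Choose an affine map $\phi_j:\Z^{d_j}\to\Z$ whose linear part is injective on
$F_j+F_j$, with $\phi_j(F_j)\subset[D_j,2D_j)$ for a positive integer $D_j$. Put
$\iota_j=\phi_j\cdot\prod_{i<j}4D_i$. Two points add without carries in the mixed
radix $(4D_j)$. Their sum therefore determines the blocks they came from, and it
determines both points if the blocks differ. Let $\|f\|_\alpha=\|g\|_\alpha=1$, and
let $\mu_j,\nu_j$ be the masses of $f^\alpha,g^\alpha$ on block $j$. Then
\[
  \|f*g\|_\alpha^\alpha\le\sum_je^{\lambda\kappa_\alpha(B_j)}\mu_j\nu_j
   +2^\lambda\sum_{i\ne j}\mu_i\nu_j ,
\]
which gives the upper bound. The lower bound holds because
$\kappa_\alpha(\iota_jB_j)=\kappa_\alpha(B_j)$.
\end{proof}

\section{The selection principle}\label{sec:select}

For subsets $B,B',W$ of a finite abelian group, with $B,B'$ nonempty, put
\[
  T(B,B';W)=\#\{(x,y)\in B\times B':x+y\in W\},\qquad
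  \eta(B,B';W)=\frac{T(B,B';W)}{|B||B'|}.
\]

\begin{theorem}[Selection below order two]\label{thm:select}
Let $1<\alpha<2$ and $0<\gamma\le\frac12$. There are constants $K(\gamma)$,
$C(\alpha)$ and $\ell_0(\alpha,\gamma)$ with the following property. Let
$\ell\ge\ell_0$ be an integer and $G$ an abelian group with $|G|\le e^\ell$. Let
$\Omega\subset G$ and $V>0$ satisfy
\begin{equation}\label{eq:exp}
  |W|\ \ge\ V\,\eta(B,B';W)^{\alpha'}
  \Bigl(\frac{|B||B'|}{|\Omega|^2}\Bigr)^{1-\gamma}
\end{equation}
for all nonempty $B,B'\subset\Omega$ and all $W\subset G$. Let $A$ contain each
point of $\Omega$ independently with probability $\rho$, and suppose that
$n=\rho|\Omega|$ satisfies
\[
  10\ell\le n\le\ell^{-C(\alpha)}\sqrt V .
\]
Then $\kappa_\alpha(A)\le K(\gamma)$ with probability at least $1-n^{-2}$.
\end{theorem}

The constant $K(\gamma)$ depends neither on $\alpha$ nor on how close $n$ is to
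its upper limit. This uniformity is what will let us prescribe the endpoint of
$\Ord(A)$.

In this section and the next we work under the hypotheses of the theorem, with
$\ell$ large in terms of $\alpha$ and $\gamma$. Put
\[
  \Sigma=V/n^2,\qquad M_0=\ell^{20/(2-\alpha)},\qquad M=\ell^3M_0,\qquad
  P=(2\ell)^4M .
\]
Since $\Sigma\ge\ell^{2C(\alpha)}$, we can choose $C(\alpha)$ so that
\begin{equation}\label{eq:slack}
  \Sigma\ \ge\ \max\bigl\{\ell^{20/\lambda},\ \ell^{20}P^{18},\
   3\ell^7P^7(4P^2)^{\alpha'}\bigr\}.
\end{equation}
Write $T$ and $\eta$ for the two quantities attached to $(B,B';W)$. From
$T=\eta|B||B'|\le|B||B'|\le|\Omega|^2$ and \eqref{eq:exp} we get
\begin{equation}\label{eq:exp2}
  |W|\ge V\eta^{1/\lambda}\frac{T}{|\Omega|^2}
  \qquad\text{and}\qquad
  |W|\ge V\eta^{\alpha'}\Bigl(\frac{T}{|\Omega|^2}\Bigr)^{1-\gamma}.
\end{equation}
Taking singletons in \eqref{eq:exp} gives $V\le|\Omega|^{2-2\gamma}$, and hence
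\begin{equation}\label{eq:rho}
  \rho\le\Sigma^{-1/2}|\Omega|^{-\gamma}\le\Sigma^{-1/2}n^{-\gamma}.
\end{equation}
For nonempty $B\subset G$ and $0<\zeta\le1$ let
\[
  D_\zeta(B,W)=\{x\in\Omega:|(x+B)\cap W|\ge\zeta|B|\}.
\]

\begin{lemma}[level sets]\label{lem:level}
With probability at least $1-2e^{-6\ell}$ we have $|A|\le3n$ and
\begin{equation}\label{eq:level}
  |A\cap D_\zeta(B,W)|\ \le\ 2\rho|D_{\zeta/2}(B,W)|
  +\frac{\ell^3|W|}{\zeta^2|B|}
\end{equation}
for all nonempty $B,W\subset G$ and all $0<\zeta\le1$.
\end{lemma}

\begin{proof}
For $t\ge1$ let $\Nc_t$ be the family of sets
$\{x\in\Omega:\sum_{i\le t}\Real(\omega_i\chi_i(x))\ge v\}$, where the $\chi_i$ are
characters of $G$, $\omega_i^4=1$ and $v$ is real. Then
$|\Nc_t|\le(4|G|)^t(|G|+1)\le e^{4t\ell}$. For a fixed $N\subset\Omega$ we have
$\E e^{|A\cap N|}\le e^{2\rho|N|}$. By Markov's inequality, outside an event of
probability $\sum_te^{-6t\ell}\le2e^{-6\ell}$,
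\begin{equation}\label{eq:net}
  |A\cap N|\le2\rho|N|+10t\ell\qquad(t\ge1,\ N\in\Nc_t).
\end{equation}
The case $N=\Omega\in\Nc_1$ gives $|A|\le3n$.

Now let $\varphi(x)=|(x+B)\cap W|$. By Parseval and Cauchy--Schwarz, its Fourier
coefficients have absolute sum at most $\sqrt{|B||W|}$. Splitting them into real
and imaginary parts, we can write $\varphi=L\,\E\Real(\omega\chi)$ for a random
pair $(\omega,\chi)$ with $\omega^4=1$, where $L\le\sqrt{2|B||W|}$. Take
$t=\lceil128\ell|W|/(\zeta^2|B|)\rceil$ independent samples of this pair. By
Hoeffding's inequality, at a given $x$ the empirical average of
$L\Real(\omega\chi)$ differs from $\varphi$ by more than $\zeta|B|/4$ with
probability at most $2e^{-2\ell}$. So some sample has error at most $\zeta|B|/4$
everywhere. Its superlevel set at height $3\zeta|B|/4$ is a set $N\in\Nc_t$ with
\[
  D_\zeta(B,W)\subset N\subset D_{\zeta/2}(B,W).
\]
We may assume $D_\zeta(B,W)\ne\emptyset$. Then $|W|\ge\zeta|B|$, so
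$t\le129\ell|W|/(\zeta^2|B|)$, and \eqref{eq:net} gives \eqref{eq:level}.
\end{proof}

For the rest of this section assume that $A$ satisfies the conclusion of
Lemma~\ref{lem:level}. The next lemma replaces a subset of $A$ by a subset of
$\Omega$.

\begin{lemma}[replacement]\label{lem:replace}
Let $B\subset A$, $B'\subset\Omega$ and $W\subset G$, with $T=T(B,B';W)>0$ and
$\eta=\eta(B,B';W)$. Then either $\eta T\le\ell^5|W|$, or there is a nonempty
$B^*\subset\Omega$ with
\[
  \eta(B^*,B';W)\ge\eta/4,\qquad \rho\,T(B^*,B';W)\ge\ell^{-2}T .
\]
\end{lemma}

\begin{proof}
Let $\varphi(x)=|(x+B')\cap W|$, so that $T=\sum_{x\in B}\varphi(x)$. Points with
$\varphi<\eta|B'|/2$ contribute at most $T/2$. At the other points $\varphi$ is an
integer in $[1,e^\ell]$, so they occupy at most $2\ell$ of the ranges
$\zeta|B'|\le\varphi<2\zeta|B'|$ with $\zeta=2^{i-1}\eta$, $i\ge0$. Hence for some
$\zeta\in[\eta/2,1]$, with $B^*=D_{\zeta/2}(B',W)$,
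\[
  \frac{T}{8\ell}\le\zeta|B'|\,|A\cap D_\zeta(B',W)|
  \le4\rho\,T(B^*,B';W)+\frac{2\ell^3|W|}{\eta},
\]
by \eqref{eq:level}. One of the last two terms is at least $T/(16\ell)$. Since
$\varphi\ge\eta|B'|/4$ on $B^*$, this gives the two alternatives.
\end{proof}

\begin{lemma}[large multiplicities are rare]\label{lem:tail}
Let $B,B'\subset A$ be nonempty and let $r\ge1$. The proportion $\eta$ of pairs in
$B\times B'$ whose sum has at least $r$ representations in $B\times B'$ satisfies
\[
  \eta\le\ell^8\bigl(r^{-1}+(\Sigma r)^{-\lambda}\bigr).
\]
\end{lemma}

\begin{proof}
Let $W$ be the set of these sums and $T=T(B,B';W)$, so that $|W|\le T/r$. We may
assume $T>0$. Apply Lemma~\ref{lem:replace} to replace $B$, and then again to
replace $B'$. If the first alternative occurs in either application, then
$\eta\le4\ell^7/r$. Otherwise we obtain two subsets of $\Omega$ with at least
$\rho^{-2}\ell^{-4}T$ pairs summing into $W$, and these form a proportion at least
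$\eta/16$ of all their pairs. The first bound in \eqref{eq:exp2} gives
$T/r\ge\Sigma(\eta/16)^{1/\lambda}\ell^{-4}T$, so
$\eta\le16\ell^4(\Sigma r)^{-\lambda}$.
\end{proof}

\begin{lemma}[few points fit a small target]\label{lem:small}
Let $B\subset A$ be nonempty, $1\le s\le3n$ and $|W|\le P^5s|B|$. Then
\[
  \rho\,|D_{P^{-2}}(B,W)|\le\ell^{-5}s\,(s/n)^\gamma .
\]
\end{lemma}

\begin{proof}
Let $D=D_{P^{-2}}(B,W)$ and $y=\rho|D|$, and assume $D\ne\emptyset$. Since
$\eta(B,D;W)\ge P^{-2}$, Lemma~\ref{lem:replace} applies with $B'=D$. In its first
alternative $|D|\le\ell^5P^9s$, and \eqref{eq:rho} and \eqref{eq:slack} give
$y\le\ell^{-5}sn^{-\gamma}$. In its second alternative, the second bound in
\eqref{eq:exp2} gives
\[
  P^5s|B|\ge\frac{\Sigma n^2}{(4P^2)^{\alpha'}(\ell P)^2}
   \Bigl(\frac{|B|y}{n^2}\Bigr)^{1-\gamma}
  \ge\frac{\Sigma n|B|}{3(4P^2)^{\alpha'}(\ell P)^2}
   \Bigl(\frac yn\Bigr)^{1-\gamma},
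\]
where we used $|B|\le3n$. By \eqref{eq:slack},
$(y/n)^{1-\gamma}\le\ell^{-5}s/n\le1$. Since $1/(1-\gamma)\ge1+\gamma$, it follows
that $y/n\le(\ell^{-5}s/n)^{1+\gamma}$, which implies the claim.
\end{proof}

\section{Removing the logarithms}\label{sec:logs}

Lemma~\ref{lem:tail} will dispose of multiplicities above $M_0$, but it says
nothing about multiplicities below $\ell^8$. For small multiplicities we prove a
$\Lambda(4)$ inequality with no logarithmic loss.

\subsection{Fingerprints and sampling}
A \emph{labelled set} is a set $S\subset\Omega$ with a partition into possibly
empty parts $S_j$, $0\le j<2\ell$. Its \emph{container} is
\[
  \Cc(S)=\bigcup D_{P^{-2}}(S_{j_3},\,S_{j_1}+S_{j_2}),
\]
where the union runs over the triples $(j_1,j_2,j_3)$ with $S_{j_3}\ne\emptyset$
and $|S_{j_1}+S_{j_2}|\le P^5|S||S_{j_3}|$. The definition does not refer to $A$,
and $\Cc(\emptyset)=\emptyset$. Put $C_0=\lceil10/\gamma\rceil+1$.

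\begin{lemma}[fingerprints]\label{lem:finger}
With probability at least $1-n^{-2}$, the conclusion of Lemma~\ref{lem:level}
holds and $|A\cap\Cc(S)|\le C_0|S|$ for every labelled set $S\subset A$.
\end{lemma}

\begin{proof}
For an integer $1\le s\le3n$ put $x=\ell n/s$. Call a labelled set
$S\subset\Omega$ of size $s$ \emph{efficient} if $\rho|\Cc(S)|\le sx^{-\gamma}$.
This is a deterministic property of $S$. On the event of Lemma~\ref{lem:level},
every nonempty labelled subset of $A$ is efficient, by Lemma~\ref{lem:small}
summed over at most $(2\ell)^3$ triples.

Let $t=C_0-1$. For a fixed efficient $S$, the probability that $A$ contains $S$ and
$ts$ further points of $\Cc(S)$ is at most
\[
  \rho^s\Bigl(\frac{e\rho|\Cc(S)|}{ts}\Bigr)^{ts}\le\rho^sx^{-10s}.
\]
There are at most $(2e\ell|\Omega|/s)^s$ labelled sets of size $s$. The union bound
for this size is therefore $(2ex^{-9})^s\le x^{-8s}\le(\ell n)^{-8}$. Here we used
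$x\ge\ell/3$ and the fact that $s\log(\ell n/s)$ increases on $[1,3n]$. The total
failure probability is at most $2e^{-6\ell}+3n(\ell n)^{-8}\le n^{-2}$.
\end{proof}

\begin{lemma}[sampling or covering]\label{lem:cover}
Let $(e_i)$ be a finite family of subsets of a finite set, each of size at most
$3$, with weights $w_i\ge0$. Empty and repeated members are allowed. Let $S$
contain each point independently with probability $\theta>0$, let $\tau>0$, and put
$N=24\theta^{-3}$. At least one of the following holds.
\begin{enumerate}
\item With probability at least $\frac12$, the members contained in $S$ have total
weight greater than $\tau$.
\item There is a set $Z$ of at most $3N$ points such that the members disjoint from
$Z$ have total weight at most $N\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $0\le w_i'\le w_i$ with largest total, subject to
$\sum_{i:\,v\in e_i}w_i'\le\tau$ for every point $v$. Suppose first that the total
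is at least $N\tau$. Then $Y=\sum_{e_i\subset S}w_i'$ has mean at least $24\tau$.
Disjoint members give independent events, so the variance of $Y$ is at most
$3\tau\,\E Y$. Chebyshev's inequality gives $\PR(Y\le\frac12\E Y)\le\frac12$, and
(1) follows.

Otherwise let $Z$ be the set of points whose constraint is tight. Then
$|Z|\le3N$. By maximality $w_i'=w_i$ whenever $e_i$ avoids $Z$, and (2) follows.
\end{proof}

\subsection{An inequality for lists}
An \emph{$M$-list} is a symmetric set $\Gc\subset A\times A$ containing at most $M$
pairs with any given sum. Write
$(f*_\Gc g)(z)=\sum_{(a,b)\in\Gc,\ a+b=z}f(a)g(b)$.

\begin{proposition}\label{prop:list}
There is $K_0=K_0(\gamma)\ge1$ such that, on the event of
Lemma~\ref{lem:finger},
\[
  \|f*_\Gc g\|_2^2\le K_0\|f\|_2^2\|g\|_2^2
\]
for every $M$-list $\Gc$ and all $f,g\ge0$ on $A$.
\end{proposition}

\begin{proof}
\emph{Step 1: ordering the points.} Fix a nonempty $\Gc$, and let $\Kc$ be the best
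constant for it. It is finite, and is attained at unit vectors $f,g\ge0$. The unit
vector $u=((f^2+g^2)/2)^{1/2}$ satisfies $\Kc\le4\|u*_\Gc u\|_2^2$. Enumerate
$A=\{a_1,a_2,\dots\}$ so that $u_t=u(a_t)$ is nonincreasing. Say that $a_t$ has
\emph{level} $i$ if $2^i\le t<2^{i+1}$. All levels are less than $2\ell$, and
$u\le2^{-i/2}$ on level $i$.

The \emph{link} of $d\in A$ consists of the triples $(a,b,c)$ such that
$(a,b),(c,d)\in\Gc$, $a+b=c+d$, and none of $a,b,c$ comes after $d$ in the
enumeration. Entries may coincide. Give such a triple the weight $u(a)u(b)u(c)$.
Since $\Gc$ is symmetric, any entry of a quadruple can be moved to the last
position, so
\begin{equation}\label{eq:links}
  \Kc\le16\sum_{d\in A}u(d)\cdot(\text{weight of the link of }d).
\end{equation}

\emph{Step 2: unbalanced levels.} Suppose $a,b,c,d$ have levels $j_1,j_2,j_3,i$,
and put $\Gamma=2^{j_1+j_2-j_3-i}$. There are at most
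$M\min\{2^{j_1+j_2},2^{j_3+i}\}$ quadruples with these levels. They contribute at
most $M\min\{\Gamma,\Gamma^{-1}\}^{1/2}$ to the sum in \eqref{eq:links}. Call a
triple in the link of $d$ \emph{balanced} if $P^{-2}\le\Gamma\le P^2$. The
unbalanced triples of all links together contribute at most $(2\ell)^4M/P=1$.

\emph{Step 3: predicting a point from a sample.} Put $\theta=1/(12\cdot2^{10}C_0)$.
Fix a nonempty level $i$, and put $m=2^i$ and $\tau=m^{-1/2}/(2\ell)$. Let $S$
contain every $a_t$ with $t\le\theta m$, and each $a_t$ with $\theta m<t<2m$
independently with probability $\theta$. Label its points by their levels. Then
$\E|S|\le3\theta m$, and $|S|\ge\theta m/2\ge m/P$ whenever $S$ is nonempty.

Let $d$ have level $i$. We claim that $d\in\Cc(S)$ if the balanced triples of its
link that lie in $S$ have weight greater than $\tau$. Indeed, for some levels
$(j_1,j_2,j_3)$ these triples then have weight greater than
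$\tau/(2\ell)^3=m^{-1/2}M/P$. Their number therefore exceeds
\[
  \frac MP\,2^{(j_1+j_2+j_3-i)/2}=\frac MP\,\Gamma^{1/2}2^{j_3}
  \ge MP^{-2}2^{j_3}.
\]
At most $M$ of them share a third entry $c$. So more than $P^{-2}2^{j_3}$ points
$c\in S_{j_3}$ satisfy $d+c\in S_{j_1}+S_{j_2}$. As $|S_{j_3}|\le2^{j_3}$, we get
$d\in D_{P^{-2}}(S_{j_3},S_{j_1}+S_{j_2})$. Moreover
\[
  |S_{j_1}+S_{j_2}|\le2^{j_1+j_2}\le P^2m2^{j_3}\le P^4m|S_{j_3}|
  \le P^5|S||S_{j_3}| ,
\]
so this set is part of $\Cc(S)$. This proves the claim.

\emph{Step 4: predictable points.} Call a point $d$ \emph{predictable} if
$\PR(d\in\Cc(S))\ge\frac12$, where $S$ is the sample for the level of $d$. Let $\Pi$
be the set of predictable points. By Lemma~\ref{lem:finger}, level $i$ contains at
most $2\,\E|A\cap\Cc(S)|\le6C_0\theta2^i$ of them. Since $(u_t)$ is nonincreasing,
\[
  \|u1_\Pi\|_2^2\le6C_0\theta\sum_i2^iu_{2^i}^2\le12C_0\theta=2^{-10}.
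\]
All terms are nonnegative, so the points of $\Pi$ contribute to the sum in
\eqref{eq:links} at most
\[
  \langle u*_\Gc u,\ u*_\Gc(u1_\Pi)\rangle\le\Kc\,\|u1_\Pi\|_2\le\Kc/32 .
\]

\emph{Step 5: the remaining points.} Let $d=a_t\notin\Pi$ have level $i$. Apply
Lemma~\ref{lem:cover} to the balanced triples of its link, replacing each triple by
the set of its entries of index greater than $\theta m$. Step 3 excludes the first
alternative. We obtain a set $Z$ of at most $3N$ points, all of index greater than
$\theta m>\theta t/2$, such that the balanced triples avoiding $Z$ have weight at
most $N\tau$.

If one entry of a triple in the link is fixed to be $v$, the other two determine
each other. By Cauchy--Schwarz, the triples containing $v$ thus have weight at most
$3u(v)$. Hence the balanced part of the link has weight at most
$N\tau+9Nu_{\lceil\theta t/2\rceil}$. Multiply by $u_t$ and sum over $d$. The first
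term gives at most $N/(2\ell)$ on each level, and so at most $N$ in all. The second
gives at most $9N(2/\theta)^{1/2}$ by Cauchy--Schwarz, because
$t\mapsto\lceil\theta t/2\rceil$ takes each value at most $2/\theta$ times.

Substituting Steps 2, 4 and 5 in \eqref{eq:links} yields
\[
  \Kc\le\tfrac12\Kc+16\bigl(1+N+9N(2/\theta)^{1/2}\bigr).
\]
Both $\theta$ and $N$ depend only on $\gamma$, so the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Work on the event of Lemma~\ref{lem:finger}. Let $f,g\ge0$ be supported on $A$, with
$\|f\|_\alpha=\|g\|_\alpha=1$. For $0\le i,j<10\ell$ put
\[
  B_i=\{2^{-i-1}<f\le2^{-i}\},\qquad B_j'=\{2^{-j-1}<g\le2^{-j}\}.
\]
Call a pair in $B_i\times B_j'$ \emph{popular} if its sum $z$ has
$r_{ij}(z)\ge M_0$ representations in $B_i\times B_j'$. We split $f*g$ into three
parts.

A pair outside all the sets $B_i\times B_j'$ has $f(a)g(b)\le2^{-10\ell}$. These
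pairs contribute a function of norm at most $e^{2\ell}2^{-10\ell}$.

For the popular pairs, apply Lemma~\ref{lem:tail} at the values
$r=M_0,2M_0,4M_0,\dots$ up to $e^\ell$, of which there are at most $2\ell$. With
\eqref{eq:slack} this gives
\[
  \sum_{z:\,r_{ij}(z)\ge M_0}r_{ij}(z)^\alpha
  \le4\ell^9\bigl(M_0^{\lambda-1}+\Sigma^{-\lambda}\bigr)|B_i||B_j'|
  \le8\ell^{-11}|B_i||B_j'| .
\]
We have $2^{-i}|B_i|^{1/\alpha}\le2$, and likewise for $B_j'$. By the triangle
inequality the popular pairs contribute a function of $\ell^\alpha$ norm at most
$400\ell^2(8\ell^{-11})^{1/2}$. For large $\ell$ the first two parts together have
norm at most $1/\alpha'$.

The remaining pairs and their reversals form an $M$-list $\Gc$, because
$200\ell^2M_0\le M$. By \eqref{eq:holder}, H\"older's inequality in $z$ and
Proposition~\ref{prop:list},
\[
  \|f*_\Gc g\|_\alpha^\alpha\le\|f^\alpha*g^\alpha\|_1^{1-\lambda}\,
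  \|f^{\alpha/2}*_\Gc g^{\alpha/2}\|_2^{2\lambda}\le K_0^\lambda .
\]
Therefore $\|f*g\|_\alpha\le K_0^{1/\alpha'}+1/\alpha'\le(eK_0)^{1/\alpha'}$. By
\eqref{eq:young}, the theorem holds with $K(\gamma)=1+\log K_0$.
\end{proof}

\section{Random subsets of the cube}\label{sec:cube}

We use the following sharp form of Young's inequality
\cite[Theorem~1.1]{BIMP}, obtained independently in \cite{CKS}. If $\alpha\ge1$ and
$f,g:\Z^k\to\mathbb R$ are supported on $\{0,1\}^k$, then
\begin{equation}\label{eq:BIMP}
  \|f*g\|_\alpha\le\|f\|_p\|g\|_p,\qquad p=\frac{2\alpha}{\log_2(2+2^\alpha)} .
\end{equation}
In this section $\rho=2^{-(1-R)k}$ and $n=2^{Rk}$, and $V=4^{kR_\alpha}$ when
$1<\alpha\le2$. With probability tending to $1$ we have $n/2\le|A_k|\le2n$.

\begin{proposition}\label{prop:cube}
There is an absolute constant $K$ such that, for fixed $1\le\alpha<2$ and
$0<R<R_\alpha$, we have $\kappa_\alpha(A_k)\le K$ with probability tending to $1$.
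\end{proposition}

\begin{proof}
Since $R_\alpha$ is continuous at $1$ and $\kappa_\alpha$ is nondecreasing, we may
assume $\alpha>1$. Regard $\Omega=\{0,1\}^k$ as a subset of $(\Z/3\Z)^k$, which
creates no new coincidences between sums of two points, and take $\ell=2k$. By
H\"older's inequality and \eqref{eq:BIMP},
\[
  T(B,B';W)\le|W|^{1/\alpha'}(|B||B'|)^{1/p}.
\]
As $\alpha'(1-1/p)=R_\alpha$, this says that
$|W|\ge\eta^{\alpha'}(|B||B'|)^{R_\alpha}$. Since $R_\alpha\le\frac34$, condition
\eqref{eq:exp} holds with the above $V$ and with $\gamma=\frac14$. The ratio
$\sqrt V/n$ grows exponentially in $k$, so Theorem~\ref{thm:select} applies for
large $k$ and gives $K=K(\frac14)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:codes}]
(1) For $\alpha<2$, combine Proposition~\ref{prop:cube} with
Proposition~\ref{prop:basic}(1) and (4). Let $\alpha>2$ and $R<\frac12$. A given sum
has at most $2^k$ unordered representations by two distinct points of the cube, and
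they are pairwise disjoint. The probability that $A_k$ contains $g$ of them for some
sum is at most $3^k(2^k\rho^2)^g=3^k2^{-(1-2R)kg}$. This tends to $0$ for a suitable
$g=g(R)$. Outside this event $A_k$ is a $B_2[g]$ set, so
$\Delta_\alpha(A_k)\le\log(2g)$.

(2) By \eqref{eq:ordered} it is enough to bound $\Delta^\circ_\alpha$ from below. Let
$W_t$ be the set of vectors in $\{0,1,2\}^k$ with exactly $t$ entries equal to $1$.
Then $|W_t|=\binom kt2^{k-t}$. Two points of the cube have their sum in $W_t$ exactly
when their Hamming distance is $t$, which happens for a proportion
$q_t=\binom kt2^{-k}$ of all pairs.

\emph{Case $\alpha\le1$.} Choose $0<\varepsilon<2R-\frac32$. Count the sums with
$t\ge(\frac12-\varepsilon)k$ directly, and bound the number of the other sums by the
number of pairs producing them. Hoeffding's inequality gives
\[
  \E|A_k+A_k|\le2^{(3/2+\varepsilon)k}+n+n^2e^{-2\varepsilon^2k}.
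\]
This is exponentially smaller than $n^2$. The uniform law on $A_k$ has
$\Delta^\circ_\alpha\ge\log(|A_k|^2/|A_k+A_k|)$, so Markov's inequality finishes this
case.

\emph{Case $1<\alpha\le2$.} We have
$\sum_tq_t^\alpha|W_t|^{-\lambda}=(2+2^\alpha)^k4^{-\alpha k}=V^{-\lambda}$. Choose $t$
whose term is at least $V^{-\lambda}/(k+1)$. For large $k$ we have $t\ne0$, because
the term at $t=0$ is $2^k4^{-\alpha k}$. Also $q_t\ge1/((k+1)V)$, so
$n^2q_t\to\infty$.

The pairs at distance $t$ form a regular graph. Hence the number $T$ of such ordered
pairs in $A_k$ has mean $n^2q_t$ and variance $O(\E T+(\E T)^2/n)$. With probability
tending to $1$ we therefore have $T\ge n^2q_t/2$. If $r(z)$ counts the ordered
representations of $z$ in $A_k$, H\"older's inequality then gives
\begin{equation}\label{eq:moment}
  \sum_zr(z)^\alpha\ge T^\alpha|W_t|^{-\lambda}
  \ge\frac{n^2}{4(k+1)}\Bigl(\frac{n^2}V\Bigr)^{\lambda}.
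\end{equation}
The uniform law has
$\Delta^\circ_\alpha=\lambda^{-1}\log\bigl(|A_k|^{-2}\sum_zr(z)^\alpha\bigr)$, and
$n^2/V$ grows exponentially.

\emph{Case $\alpha>2$.} The number of unordered representations of $(1,\dots,1)$ is
binomial with mean $2^{(2R-1)k-1}$. Apply \eqref{eq:symm} to the set of points that
occur in them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shannon}]
Take $R=0.749$, and move $A_k$ into $\Z$ by base $3$ expansion. With probability
tending to $1$ we have $\kappa_1(A_k)\le K$, which is the entropy inequality.
Applied to uniform laws it gives the sumset bound. By \eqref{eq:moment} at
$\alpha=2$, with probability tending to $1$ the energy is at least
$n^{4-2R_2/R}/(4k+4)$. Finally $2R_2=4-\log_26<1.4151$, so $4-2R_2/R>2.1106$.
\end{proof}

\section{Unions and the classification}\label{sec:class}

At order $2$, Cauchy--Schwarz on the Fourier side gives
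$\kappa_2(F,F')\le\frac12(\kappa_2(F)+\kappa_2(F'))$. We show that this fails at every
order in $[1,2)$. Taking powers and selecting random subsets then turns the failure
into two sets in $\Tc_\alpha$ whose union is not.

\subsection{Two sets of six points}
In the additive group of $\F_{16}$, let $\Xi$ consist of $0$ and the five fifth roots
of unity. Let $\Xi'=\omega\Xi$, where $\omega$ has multiplicative order $3$.

\begin{lemma}\label{lem:six}
For $1\le\alpha<2$ we have
$\kappa_\alpha(\Xi,\Xi')>\kappa_\alpha(\Xi)=\kappa_\alpha(\Xi')$.
\end{lemma}

\begin{proof}
\emph{Step 1: representation counts.} The polynomial $1+x+\dots+x^4$ is irreducible
over $\F_2$, so the only linear relation among the fifth roots of unity is that all
five sum to zero. Hence the $15$ pairs of distinct points of $\Xi$ have distinct
sums. The function $1_\Xi*1_\Xi$ therefore equals $6$ at $0$ and $2$ elsewhere. The
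same holds for $\Xi'$, and $\kappa_\alpha(\Xi')=\kappa_\alpha(\Xi)$, since
multiplication by $\omega$ is an additive automorphism.

Let $r=1_\Xi*1_{\Xi'}$. Then $r(0)=1$ and $\sum r=36$. As the characteristic is $2$,
\[
  \sum r^2=\sum(1_\Xi*1_\Xi)(1_{\Xi'}*1_{\Xi'})=96 .
\]
Also $r$ is constant on each of the three multiplicative cosets of the fifth roots of
unity. Its three values there have sum $7$ and sum of squares $19$, so they are
$3,3,1$. The uniform laws now give
\begin{equation}\label{eq:cross}
  e^{\lambda\kappa_\alpha(\Xi,\Xi')}\ge\tfrac16+\tfrac56\,3^\lambda\quad(\alpha>1),
  \qquad \kappa_1(\Xi,\Xi')\ge\tfrac56\log3 .
\end{equation}

\emph{Step 2: an upper bound on $\Xi$.} Let $1<\alpha<2$. Let $X,Y$ be independent on
$\Xi$ with laws $\mu,\nu$, and put $s=\PR(X=Y)$. In
$e^{\lambda\Ar_\alpha(X\mid X+Y)}$ the nonzero sums contribute at most
$(1-s)2^\lambda$. The sum $0$ contributes $(\sum_a(\mu_a\nu_a)^{1/\alpha})^\alpha$.
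This is at most $6^\lambda s$. By \eqref{eq:holder} and
$\sum_a\sqrt{\mu_a\nu_a}\le1$, it is also at most $s^{1-\lambda}$. Thus
\begin{equation}\label{eq:self}
  e^{\lambda\Ar_\alpha(X\mid X+Y)}
  \le(1-s)2^\lambda+\min\{6^\lambda s,\ s^{1-\lambda}\}.
\end{equation}
Letting $\lambda\downarrow0$ gives
\begin{equation}\label{eq:numbers}
  H(X\mid X+Y)\le\log2+s\log\frac1{2s}\le\log2+\frac1{2e}<0.88<0.91<\frac56\log3 .
\end{equation}
This proves the lemma for $\alpha=1$.

\emph{Step 3: the other orders.} The right side of \eqref{eq:self} increases for
$s\le\frac16$. For $s\ge\frac12$ it is at most $2^\lambda$, its value at $\frac12$. By
\eqref{eq:cross} and compactness, it suffices to show for each
$s\in[\frac16,\frac12]$ that
\[
  \psi(\lambda)=\tfrac16+\tfrac56\,3^\lambda-(1-s)2^\lambda-s^{1-\lambda}
\]
is positive on $(0,1)$. This is a nonzero combination of at most four real
exponentials, so it has at most three real zeros, counted with multiplicity. We have
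$\psi(0)=0$, and $\psi'(0)>0$ by the numerical inequalities in \eqref{eq:numbers}.
Since $\psi\to\frac16$ at $-\infty$, there is also a negative zero. A zero in $(0,1)$
would therefore be simple and would be the only positive zero, which forces
$\psi(1)<0$. But $\psi(1)=2s-\frac13\ge0$.
\end{proof}

\subsection{Passing to the integers}

\begin{lemma}\label{lem:lift}
For each $1\le\alpha<2$ there are finite sets $F,F'\subset\Z^4$ of equal size with
\[
  \kappa_\alpha(F,F')>\max\{\kappa_\alpha(F),\kappa_\alpha(F')\}.
\]
\end{lemma}

\begin{proof}
Identify $\F_{16}$ with $\{0,1\}^4$, writing $\oplus$ for addition modulo $2$. The
constants of $\Xi$ and $\Xi'$ continue to refer to $\oplus$. Define $\varepsilon>0$ by
$\kappa_\alpha(\Xi,\Xi')=\kappa_\alpha(\Xi)+3\varepsilon$, and let $X_0,Y_0$ attain
$\kappa_\alpha(\Xi,\Xi')$. In $\Z^4$ we have $X_0+Y_0=(X_0\oplus Y_0)+2c$, with a carry
$c\in\{0,1\}^4$. We hide the carry by adding noise.

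Put $Q_L=\{0,\dots,L-1\}^4$, and let $U$ be uniform on $Q_L$ and independent of
$(X_0,Y_0)$. Whatever the values of $X_0$ and $Y_0$, the vector $U+c$ takes each value
in $\{1,\dots,L-1\}^4$ with probability $L^{-4}$. Keeping only these values in the
definition of $\Ar_\alpha$ shows that, for large $L$,
\[
  \Ar_\alpha(X_0\mid X_0\oplus Y_0,\ U+c)\ge\kappa_\alpha(\Xi,\Xi')-\varepsilon .
\]
Fix such an $L$. Since $0\le\kappa_\alpha(Q_m)\le4\log m$, there is an $m$ with
$\kappa_\alpha(Q_{m+L})\le\kappa_\alpha(Q_m)+\varepsilon$. Put
\[
  F=\{x+2y:x\in\Xi,\ y\in Q_{m+L}\},\qquad F'=\{x+2y:x\in\Xi',\ y\in Q_{m+L}\}.
\]
By Lemma~\ref{lem:ops}(1) for reduction modulo $2$, both $\kappa_\alpha(F)$ and
$\kappa_\alpha(F')$ are at most $\kappa_\alpha(\Xi)+\kappa_\alpha(Q_m)+\varepsilon$.

Let $X_1,Y_1$ attain $\kappa_\alpha(Q_m)$, independently of the other variables. Put
$X=X_0+2X_1$ and $Y=Y_0+2(Y_1+U)$. These are independent and take values in $F$ and
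$F'$. The variable $X$ determines $(X_0,X_1)$, and $X+Y$ is a function of
$(X_0\oplus Y_0,\ U+c,\ X_1+Y_1)$. The properties of $\Ar_\alpha$ listed in
Section~\ref{sec:prelim} give
\[
  \Ar_\alpha(X\mid X+Y)\ge\kappa_\alpha(\Xi,\Xi')-\varepsilon+\kappa_\alpha(Q_m)
  =\kappa_\alpha(\Xi)+\kappa_\alpha(Q_m)+2\varepsilon . \qedhere
\]
\end{proof}

\begin{proposition}[failure of unions]\label{prop:union}
For each $1\le\alpha<2$ there are $A,A'\in\Tc_\alpha$ with $A\cup A'\notin\Tc_\alpha$.
\end{proposition}

\begin{proof}
Take $F,F'$ from Lemma~\ref{lem:lift}. If $\alpha>1$ put $\beta=\alpha$. If $\alpha=1$
take $\beta>1$ close to $1$ and use \eqref{eq:dini}. In both cases $1<\beta<2$,
$\beta\ge\alpha$ and
\[
  a:=\max\{\kappa_\beta(F),\kappa_\beta(F')\}\ <\ b:=\kappa_\alpha(F,F')\ \le\ \log|F| .
\]
Let $\Omega$ be $F^k$ or $(F')^k$. For a large fixed $q$, reduction modulo $q$ embeds
$\Omega$ in $(\Z/q\Z)^{4k}$ without new coincidences between sums, so we may take
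$\ell=\lceil4k\log q\rceil$. By Lemma~\ref{lem:ops}(1), $\kappa_\beta(\Omega)\le ka$.
H\"older's inequality and \eqref{eq:young} give
$|W|\ge e^{-ka}\eta^{\beta'}|B||B'|$. Hence \eqref{eq:exp} holds at order $\beta$ with
\[
  \gamma=\frac{b-a}{8\log|F|},\qquad V=e^{-ka}|\Omega|^{2-2\gamma}.
\]

Put $J=\lceil e^{k(a+b)/4}\rceil$. Partition each of $F^k$ and $(F')^k$ into $J$ parts
by assigning the points independently and uniformly. Each part is a random subset with
$\rho=1/J$ and $n=|F|^k/J$. For large $k$ we have $n\ge J$ and
$V/n^2\ge e^{k(b-a)/4}$. By Theorem~\ref{thm:select}, with probability at least
$1-2Jn^{-2}>0$ all $2J$ parts satisfy $\kappa_\alpha\le\kappa_\beta\le K(\gamma)$. Fix
such partitions.

Product laws give $\kappa_\alpha(F^k,(F')^k)\ge kb$. By Lemma~\ref{lem:ops}(2), some
parts $B_k\subset F^k$ and $B_k'\subset(F')^k$ satisfy
\[
  \kappa_\alpha(B_k\cup B_k')\ge kb-2\log J=\tfrac12k(b-a)-O(1).
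\]
Apply Lemma~\ref{lem:ops}(3) to the sets $B_k\cup B_k'$ for all large $k$, and put
$A=\bigcup_k\iota_kB_k$ and $A'=\bigcup_k\iota_kB_k'$. Then $\kappa_\alpha(A)$ and
$\kappa_\alpha(A')$ are finite, while $\kappa_\alpha(A\cup A')=\infty$.
Proposition~\ref{prop:basic}(1) completes the proof.
\end{proof}

\subsection{The possible sets of orders}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Part 2 is contained in Proposition~\ref{prop:basic}. For part 3, that proposition
gives closure under unions when $\alpha<1$ or $\alpha=2$, and
Proposition~\ref{prop:union} gives failure when $1\le\alpha<2$. For $\alpha>2$, the set
$\{\pm5^j:j\ge0\}$ is a union of two Sidon sets in which $0$ has infinitely many
representations.

We turn to part 1. By Proposition~\ref{prop:basic} and the monotonicity of
$\kappa_\alpha$, the classes $\Tc_\alpha$ decrease with $\alpha$, and they are constant
on $(0,1)$ and on $(2,\infty)$. So $\Ord(A)$ is one of the listed sets. The set $\Z$
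gives $\emptyset$, as uniform laws on long intervals show. A Sidon set gives
$(0,\infty)$, and $\{\pm5^j:j\ge0\}$ gives $(0,2]$. The union from
Proposition~\ref{prop:union} at $\alpha=1$ gives $(0,1)$, because the class below order
$1$ contains $\Tc_1$ and is closed under unions.

Let $1\le\sigma<2$, and choose $\alpha_j\downarrow\sigma$ in $(\sigma,2)$. Take a rate
strictly between $R_{\alpha_j}$ and $R_\sigma$. Proposition~\ref{prop:cube} and
Theorem~\ref{thm:codes}(2) supply a finite set $F_j$ with
\[
  \kappa_\sigma(F_j)\le K,\qquad \kappa_{\alpha_j}(F_j)\ge j .
\]
Glue these sets by Lemma~\ref{lem:ops}(3). The result has $\kappa_\sigma<\infty$ and
$\kappa_\alpha=\infty$ for every $\alpha>\sigma$, so its set of orders is $(0,\sigma]$.

Finally let $1<\sigma\le2$, and choose $\alpha_j\uparrow\sigma$ in $(1,\sigma)$. A rate
strictly between $R_\sigma$ and $R_{\alpha_j}$ supplies a finite set $F_j$ with
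$\kappa_{\alpha_j}(F_j)\le K$ and $\kappa_\sigma(F_j)\ge j$. For fixed
$\alpha\in[1,\sigma)$, all but finitely many $F_j$ have $\kappa_\alpha(F_j)\le K$, and
the others have finite $\kappa_\alpha$. The glued set therefore has set of orders
$(0,\sigma)$.
\end{proof}

\section{Open problems}\label{sec:open}

\begin{question}
What is the best exponent in Theorem~\ref{thm:shannon}? Letting $R\uparrow\frac34$ in
its proof gives every exponent below $4-\frac43\log_2\frac83=2.113\ldots$.
Theorem~\ref{thm:select} allows other ambient sets, and we see no reason for the cube
to be optimal.
\end{question}

\begin{question}
The deficit in \cite{Woo} is defined for $h$-fold sums, and we have treated only
$h=2$. Which sets of orders occur for $h\ge3$? In particular, does the hierarchy stay
strict on some interval of orders above $2$?
\end{question}

\begin{question}
Our sets in $\Tc_1\setminus\Tc_2$ are random. Is there an explicit family of binary
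codes with bounded $\kappa_1$ and rate greater than $R_2$?
\end{question}

\end{document}
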